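# ESTIMATION OF DISTRIBUTION FUNCTIONS WITH MISSING DATA WHEN ONLY THE INFORMATION BOUND IS FINITE

Claude

*Autonomous unpublished manuscript*

*Abstract.* Let a response be missing at random given a covariate whose density on $[0,1]^d$ is bounded away from zero and infinity. The information bound for its distribution function at a point $y$ can be finite although the inverse response probability is not integrable. We ask whether a finite bound suffices for root-$N$ estimation. Suppose that the conditional distribution function at $y$ has Hölder smoothness $\alpha>0$ in the covariate, and that the response probability has smoothness $\beta\le\alpha$. Then the answer is yes if and only if $\alpha\ge d$, whereas the threshold under overlap is $\alpha+\beta=d/2$. For $\alpha\ge d$, the bound is attained by an imputation estimator that uses a local median wherever donors are lacking. For $\beta<\alpha<d$, the minimax error over laws with bounded information bound and overall response rate bounded below has exact order $(N\log N)^{-\alpha/(\alpha+d)}$. For a scalar covariate and arbitrary $\beta\ge0$, root-$N$ estimation is possible if and only if $\max(\alpha,\beta)\ge1$.

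*Key words and phrases:* Missing at random, limited overlap, imputation, information bound, minimax rate, quantile estimation, asymptotic normality.

## 1. Introduction

We observe independent copies

$$(X_i,\ \delta_i,\ \delta_iY_i),\qquad i=1,\dots,N,\tag{1.1}$$

of a covariate $X$, a response indicator $\delta$, and a response $Y$ that is seen only when $\delta=1$. The data are missing at random: $P(\delta=1|X,Y)=p(X)$. Put $G(y)=P(Y\le y)$, $G(y|x)=P(Y\le y|X=x)$ and $\sigma^2(y|x)=G(y|x)\{1-G(y|x)\}$. Cheng and Chu (1996) estimated $G(y)$ by kernel imputation and obtained the asymptotic variance

$$\sigma^2(y)=V(y)+\operatorname{Var}G(y|X),\qquad V(y)=E[\sigma^2(y|X)/p(X)].\tag{1.2}$$

This is the usual semiparametric information bound (Hahn (1998)).

The first half of their Condition (5) is $V(y)<\infty$. It lets responses be scarce wherever the event $\{Y\le y\}$ is nearly determined by the covariate, as when a screening programme seldom verifies low-risk subjects. They also assume that $g=fp$ is smooth, where $f$ is the density of $X$, and that $E[(1-p)\{\partial_xG(y|X)/g\}^2]<\infty$. These are real restrictions. If $X$ is uniform on $[0,1]$, $p(x)=x$ and $G(y|x)=x/2$, then $V(y)$ is finite, but both the last expectation and $E[1/p(X)]$ are infinite. Is $V(y)<\infty$ enough by itself?

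Later theory mostly imposes conditions on $p$ alone. Let $G(y|\cdot)$ and $p$ have Hölder smoothness $\alpha$ and $\beta$ in dimension $d$. When $p$ is bounded below, root-$N$ estimation requires $\alpha+\beta\ge d/2$, and efficient estimation is possible when $\alpha+\beta>d/2$ (Robins et al. (2009, 2017); Liu et al. (2017)). Han and Ding (2026) give a recent analysis of sieve imputation. When $E[1/p(X)]<\infty$, the method of Hirshberg and Wager (2021) is efficient over Donsker classes of regressions, which covers $\alpha>d/2$. Khan and Tamer (2010), Mou et al. (2023) and Dorn (2025) study overlap so weak that the information bound can be infinite. We know of no result giving the smoothness required when (1.2) is finite and nothing more is assumed about $1/p$.

We show that the threshold is then $\alpha=d$, provided that $\beta\le\alpha$ and that $f$ is bounded away from zero and infinity on the unit cube. One bounded derivative in a scalar covariate, the case treated by Cheng and Chu, is therefore exactly critical. Informally, the units with $p(X)\le t$ can be given their more likely outcome at a cost of order $tV(y)$, so only $p\gtrsim N^{-1/2}$ matters. At that level the respondents are $N^{-1/(2d)}$ apart, and interpolating between them costs $N^{-\alpha/(2d)}$.

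Section 2 constructs the estimators and bounds their risks. Section 3 proves asymptotic normality with variance (1.2) at the critical smoothness, and treats quantiles. Section 4 proves lower bounds. They give the exact rate $(N\log N)^{-\alpha/(\alpha+d)}$ for $\beta<\alpha<d$. They also show that, if $\max(\alpha,\beta)<d$, every sequence of estimators fails to be root-$N$ consistent at some fixed law with $V(y)\le1$.

The logarithmic factor comes from polynomial approximation and moment matching. We take these techniques from Lepski, Nemirovski and Spokoiny (1999) and, in particular, from the work of Wu and Yang (2019) on unseen species. Zeng et al. (2024) used moment matching for treatment effects with discrete covariates.

## 2. Imputation and Rates of Convergence

Fix $y$, and write $Z=I(Y\le y)$, $m(x)=G(y|x)$, $\varepsilon=Z-m(X)$ and $v(x)=\sigma^2(y|x)/p(x)$. For $\alpha>0$, let $\ell$ be the largest integer smaller than $\alpha$. The norm $\|u\|_\alpha$ is the largest supremum norm of the derivatives of $u$ of order at most $\ell$, plus the largest $(\alpha-\ell)$-Hölder constant of those of order $\ell$. Put $\|u\|_0=\sup|u|$. Our conditions, with $L,K\ge1$, are:

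(A) $X\in[0,1]^d$, $L^{-1}\le f\le L$, and $p>0$ almost everywhere;

(B) $\|m\|_\alpha\le L$;

(C) $V(y)\le K$ and $Ep(X)\ge1/K$;

(D) $\|p\|_\beta\le L$, where $\beta\ge0$.

Condition (D) is void for $\beta=0$. Under (A), every law with $V(y)<\infty$ satisfies (C) for some $K$, and our estimators do not use $K$. The letters $c,C$ denote positive constants depending only on $\alpha,\beta,d,L,K$.

We first construct a coarse imputation. Divide the cube into $J^d$ congruent closed *blocks*, with $J=J(\alpha,d,L)$ so large that (B) forces $m$ to oscillate by at most $1/20$ on each. Call a block *well sampled* if it contains at least $N^{1/2}$ respondents. For each block choose a nearest well sampled block, measuring distance by steps across common faces. On the given block, set $\hat s=1$ if the lower median of the responses in the chosen block is at most $y$, and $\hat s=0$ otherwise. If no block is well sampled, set $\hat s=0$.

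A function $s$ that equals $0$ or $1$ on each block is called *admissible* if $|m-s|\le3/4$. In that case

$$|m(x)-s(x)|\le4\sigma^2(y|x).\tag{2.1}$$

Next divide the blocks into cubic *cells* $Q$ of side $b$, and each cell into $M$ congruent cubic *subcells* $A$. Choose $M=M(\ell,d)$ so that every polynomial $\pi$ of degree at most $\ell$ oscillates by at most $\frac12\sup_Q|\pi|$ on each subcell. For $\ell=0$ take $M=1$. Let $n_A$ be the number of respondents in $A$, and let a bar with subscript $A$ denote an average over them. A cell is *complete*, written $\chi_Q=1$, if $n_A\ge1$ for all its subcells; otherwise $\chi_Q=0$.

On a complete cell, let $\hat m$ be the polynomial of degree at most $\ell$ minimizing $\sum_{A\subset Q}(\bar Z_A-\bar\pi_A)^2$. On an incomplete cell, let $\hat m=\hat s$. Our estimator is

$$\widetilde G(y)=N^{-1}\sum_{i=1}^N\{\delta_iZ_i+(1-\delta_i)\hat m(X_i)\},\tag{2.2}$$

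and $\overline G(y)$ denotes its projection onto $[0,1]$. For $\alpha\le1$, (2.2) imputes the empirical distribution of the donors in the cell or, if there are none, a point mass at a local median.

**Theorem 2.1.** *Assume* (A) *to* (C), *and let $b\asymp N^{-1/(\alpha+d)}$. Then*

$$E\{\overline G(y)-G(y)\}^2\le C\{N^{-1}+N^{-2\alpha/(\alpha+d)}\}.$$

The proof uses three lemmas.

**Lemma 2.1.** *Under* (A) *to* (C), *$\hat s$ is admissible with probability at least $1-C\exp(-cN^{1/2})$.*

**Proof.** If $m$ takes a value in $[1/5,4/5]$ on a block $B$, then $\sigma^2(y|x)\ge1/8$ on $B$. The Cauchy–Schwarz inequality gives

$$P(X\in B)^2/8\le V(y)\,P(X\in B,\delta=1),$$

so $P(X\in B,\delta=1)\ge c$. By (C), at least one block has $P(X\in B,\delta=1)\ge1/(KJ^d)$. Hoeffding's inequality now shows that, with the stated probability, all these blocks are well sampled, and that on every well sampled block the respondents' average of $Z$ is within $1/10$ of every value of $m$.

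On this event, $|m-\hat s|\le3/5$ on well sampled blocks. From any other block, follow a shortest path to its chosen block $B'$. The blocks preceding $B'$ are not well sampled, and their union is connected. Hence either $m<1/5$ throughout this union or $m>4/5$ throughout. The union meets $B'$, so the average in $B'$ is respectively below $3/10$ or above $7/10$. Thus $|m-\hat s|<1/5$ on the starting block. ∎

**Lemma 2.2.** *On a complete cell, $\hat m=\sum_Ac_A\bar Z_A$, where the polynomials $c_A$ depend only on the respondents' covariates and satisfy*

$$\sup_Q|c_A|\le2,\qquad \sum_Ac_A\bar\pi_A=\pi\quad(\deg\pi\le\ell),\qquad \sum_{A'\subset Q}\overline{(c_A)}_{A'}=1.\tag{2.3}$$

**Proof.** The choice of $M$ gives $\max_A|\bar\pi_A|\ge\frac12\sup_Q|\pi|$. The least squares fit is therefore unique, linear, and exact on polynomials. The vector of subcell averages of $c_A$ is the orthogonal projection of a coordinate vector onto a subspace containing the constants. Its entries are thus bounded by one in absolute value and sum to one. ∎

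Let $\lambda_A=N\int_Ag$, let $v_A$ be the Lebesgue average of $v$ over $A$, and put $\sigma_Q^2=\sup_Q\sigma^2(y|\cdot)$. In sums over $A$, the letter $Q$ denotes the cell containing $A$. The next lemma shows that one poorly sampled subcell controls the conditional variance on the whole cell.

**Lemma 2.3.** *Under* (A) *and* (B), *for every $A\subset Q$,*

$$\sigma_Q^2\le C\Big\{b^\alpha+\frac{v_A\lambda_A}{Nb^d}\Big\}.\tag{2.4}$$

*If* (C) *also holds, then with $\tau=b^\alpha+(Nb^d)^{-1}$,*

$$\sum_A\frac{b^d\sigma_Q^2}{1+\lambda_A}\le C\tau.\tag{2.5}$$

**Proof.** Since $\|m(1-m)\|_\alpha\le C$, a polynomial $\pi$ of degree at most $\ell$ approximates $\sigma^2(y|\cdot)$ within $Cb^\alpha$ on $Q$. By scaling and compactness in the space of such polynomials, $\sup_Q|\pi|\le C(\operatorname{avg}_A|\pi|^{1/2})^2$. Hence

$$\sigma_Q^2\le Cb^\alpha+C\{\operatorname{avg}_A\sigma(y|\cdot)\}^2\le Cb^\alpha+Cv_A\operatorname{avg}_Ap,$$

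which gives (2.4). For (2.5), use $\sum_Ab^dv_A=M\int v\le C$. ∎

**Proof of Theorem 2.1.** On a subcell $A$ of a complete cell, define the donor weight

$$\hat w=\hat w_A=n_A^{-1}\sum_{X_i\in Q}(1-\delta_i)c_A(X_i),$$

and put $\hat w=0$ on incomplete cells. Then $\widetilde G(y)-G(y)$ is the sum of

$$H_N=N^{-1}\sum_i\{m(X_i)+\delta_i\varepsilon_i\}-G(y),\tag{2.6}$$

$$S_N=N^{-1}\sum_i\delta_i\hat w(X_i)\varepsilon_i,\tag{2.7}$$

$$T_N=N^{-1}\sum_Q\chi_Q\sum_{X_i\in Q}\{\delta_i\hat w(X_i)-(1-\delta_i)\}m(X_i),\tag{2.8}$$

$$B_N=N^{-1}\sum_Q(1-\chi_Q)\sum_{X_i\in Q}(1-\delta_i)\{\hat s(X_i)-m(X_i)\}.\tag{2.9}$$

Let $N_Q$ be the number of observations in $Q$, and let $\Omega=\{\max_QN_Q\le2LNb^d\}$. Then $P(\Omega^c)\le b^{-d}\exp(-cNb^d)$. Since $\overline G$ is bounded, both $\Omega^c$ and the exceptional event of Lemma 2.1 contribute negligibly to the risk.

Clearly $EH_N^2\le1/N$. By (2.3), the inner sum in (2.8) vanishes when $m$ is replaced by a polynomial of degree at most $\ell$, and the absolute values of its coefficients sum to at most $(2M+1)N_Q$. Thus $|T_N|\le Cb^\alpha$.

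Given all $(X_i,\delta_i)$, the terms of $S_N$ are independent and centered. On $\Omega$ we have $|\hat w_A|\le CNb^d/n_A$. Also $E(1+n_A)^{-1}\le\min(1,1/\lambda_A)$. Hence the contribution of $A$ to $E[S_N^2;\Omega]$ is at most

$$Cb^{2d}\sigma_Q^2/(1+\lambda_A),\tag{2.10}$$

and (2.5) gives $E[S_N^2;\Omega]\le Cb^d\tau$.

Finally, if $\Omega$ occurs and $\hat s$ is admissible, (2.1) gives

$$|B_N|\le CB_N^*,\qquad B_N^*=\sum_Ab^d\sigma_Q^2I(n_A=0).\tag{2.11}$$

Since $P(n_A=0)\le e^{-\lambda_A}$, we have $EB_N^*\le C\tau$. The indicators in (2.11) are pairwise negatively correlated, and their coefficients are at most $b^d$. Therefore

$$E(B_N^*)^2\le(EB_N^*)^2+b^dEB_N^*\le C(\tau^2+b^d\tau).\tag{2.12}$$

For the stated $b$, we have $\tau\asymp N^{-\alpha/(\alpha+d)}$ and $b^d\tau\asymp1/N$. ∎

Below the critical smoothness, cells with few donors can be used to correct for incomplete cells. One can also use the smoothness of $p$ in place of that of $m$. Both refinements are proved in the Appendix.

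**Theorem 2.2.** *Assume* (A) *to* (C).

(i) *If $\alpha<d$, a modification of $\overline G(y)$ has mean squared error at most $C(N\log N)^{-2\alpha/(\alpha+d)}$.*

(ii) *If* (D) *holds with $0<\beta\le1$, then $\overline G(y)$, computed with constant fits, $M=1$ and $b\asymp N^{-1/(\beta+d)}$, has mean squared error at most $CN^{-2\beta/(\beta+d)}$.*

## 3. Asymptotic Normality and Quantiles

In this section $\alpha=d$ and $b\asymp N^{-1/(2d)}$, so there are about $N^{1/2}$ cells. Any larger smoothness implies this case, after enlarging $L$. The bounds of Section 2 on $T_N$ and $B_N$ are now of order exactly $N^{-1/2}$. At a fixed law both terms turn out to be smaller. Put

$$\varphi_i(y)=\frac{\delta_i}{p(X_i)}\{I(Y_i\le y)-G(y|X_i)\}+G(y|X_i)-G(y),$$

which has mean zero and variance (1.2).

**Theorem 3.1.** *Assume* (A), *assume* (B) *with $\alpha=d$, and let $V(y)<\infty$. Then*

$$\widetilde G(y)-G(y)=N^{-1}\sum_i\varphi_i(y)+o_P(N^{-1/2}).\tag{3.1}$$

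*Hence $N^{1/2}\{\widetilde G(y)-G(y)\}$ is asymptotically normal with mean $0$ and variance $\sigma^2(y)$. The expansion also holds along any sequence $y_N$ for which* (B) *holds and $\sigma^2(y_N|x)/p(x)\le v^*(x)$ for one integrable function $v^*$.*

**Proof.** We prove the last assertion, which contains the first. Condition (C) holds with a common $K$. Put $w=(1-p)/p$ and $S_N^*=N^{-1}\sum_i\delta_iw(X_i)\varepsilon_i$. The leading term of (3.1) is $H_N+S_N^*$, so we must show that $B_N$, $T_N$ and $S_N-S_N^*$ are $o_P(N^{-1/2})$. Write $\lambda(x)=\lambda_A$ for $x\in A$.

*The weights.* Almost every $x$ is a Lebesgue point of $f$ and $g$ with $g(x)>0$. Fix such an $x$. Then

$$\lambda(x)/(Nb^d)\to g(x)/M.\tag{3.2}$$

Rescale the cell $Q$ containing $x$ to the unit cube, and give each observation mass $1/(Nb^d)$. Computing means and variances on rectangles shows that the resulting measures of respondents and nonrespondents converge weakly, in probability, to $g(x)$ and $f(x)-g(x)$ times Lebesgue measure. In particular $P(\chi_Q=1)\to1$.

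The rescaled $c_A$ are bounded polynomials of bounded degree. The last identity in (2.3) therefore implies $\operatorname{avg}_Qc_A\to1/M$ in probability. Consequently

$$\max_{A\subset Q}|\hat w_A-w(x)|\to0\quad\text{in probability}.\tag{3.3}$$

The same holds conditionally on $X_1=x$, $\delta_1=1$. We denote that conditional expectation by $E_x$.

*The term $B_N$.* By (2.4) and (2.11),

$$N^{1/2}EB_N^*\le C\int\{1+v^*(x)\lambda(x)\}e^{-\lambda(x)}\,dx.$$

This tends to zero by (3.2) and dominated convergence.

*The term $T_N$.* On the rescaled cell containing $x$, consider the signed measure with masses $\chi_Q\{\delta_i\hat w(X_i)-(1-\delta_i)\}/(Nb^d)$. Let $\Delta_N(x)$ be its norm as a functional on bounded Lipschitz functions. It is bounded on $\Omega$, and by (3.3) it tends to zero in probability for almost every $x$. The rescaled Taylor remainder of $m$ has supremum norm and Lipschitz constant at most $Cb^\alpha\le CN^{-1/2}$. Therefore

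$$N^{1/2}E[|T_N|;\Omega]\le C\int E[\Delta_N(x);\Omega]\,dx\to0.$$

*The term $S_N$.* By conditional independence and exchangeability,

$$NE[(S_N-S_N^*)^2;\Omega]=\int g(x)\sigma^2(y_N|x)\,E_x[\{\hat w(x)-w(x)\}^2;\Omega]\,dx.\tag{3.4}$$

Fix $\eta>0$, and let $F_N=\{x:\lambda(x)<\eta Nb^d\}$, a union of subcells. By (2.10), (2.4) and $g\sigma^2w^2\le Lv^*$, the part of (3.4) over $F_N$ is at most $C\int_{F_N}(1+v^*)$. By (3.2), its upper limit is at most $C\int_{\{g\le M\eta\}}(1+v^*)$.

For $x\in A$ outside $F_N$, the conditional law of $n_A-1$ is binomial, and $E_xn_A^{-4}\le C\lambda_A^{-4}$. Hence $E_x[\hat w(x)^4;\Omega]\le C\eta^{-4}$. Off $F_N$, the integrand of (3.4) is thus at most $C(1+\eta^{-2})v^*$. It tends to zero almost everywhere, by (3.3) and uniform integrability. Let $N\to\infty$ and then $\eta\to0$. ∎

For $d>1$, $\widetilde G$ need not be monotone. We estimate the quantile $\xi_q$ by rearrangement (Chernozhukov, Fernández-Val and Galichon (2010)):

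$$\hat\xi_q=y_0+\int_{y_0}^{y_1}I\{\widetilde G(y)<q\}\,dy.$$

**Theorem 3.2.** *Assume* (A). *Suppose that $y_0<\xi_q<y_1$ and that $G$ has a positive continuous density $G'$ on $[y_0,y_1]$. Suppose also that* (B) *with $\alpha=d$ and $V(y)<\infty$ hold for each $y$ in this interval. Then $N^{1/2}(\hat\xi_q-\xi_q)$ is asymptotically normal with mean $0$ and variance $\sigma^2(\xi_q)/G'(\xi_q)^2$.*

**Proof.** For $z<z'$ in the interval, $G(z'|\cdot)-G(z|\cdot)$ is nonnegative and uniformly Lipschitz, with integral at most $L\{G(z')-G(z)\}$. We can therefore cut $[y_0,y_1]$ into finitely many intervals $[z,z']$ for which this difference is everywhere at most $1/2$. For each $x$, either $G(z'|x)\le3/4$ or $G(z|x)\ge1/4$. In both cases

$$\sigma^2(y|x)\le4\sigma^2(z|x)+4\sigma^2(z'|x),\qquad z\le y\le z'.$$

Thus one integrable $v^*$ serves for the whole interval.

Put $y_{N,t}=\xi_q+tN^{-1/2}$. Integrating over the $t$ for which this point lies in $[y_0,y_1]$, we have

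$$N^{1/2}(\hat\xi_q-\xi_q)=\int\big[I\{\widetilde G(y_{N,t})<q\}-I(t<0)\big]\,dt.\tag{3.5}$$

By Theorem 2.1 and Chebyshev's inequality, the integrand has absolute mean $O(t^{-2})$, uniformly in $N$. So the range $|t|>T$ contributes $O(1/T)$ in mean.

For fixed $t$, dominated convergence gives $E\{\varphi_1(y_{N,t})-\varphi_1(\xi_q)\}^2\to0$. Theorem 3.1 then yields

$$N^{1/2}\{\widetilde G(y_{N,t})-q\}=W_N+tG'(\xi_q)+o_P(1),\qquad W_N=N^{-1/2}\sum_i\varphi_i(\xi_q).$$

The normal limit of $W_N$ is nondegenerate, since $\sigma^2(\xi_q)\ge q(1-q)$. Hence the first indicator in (3.5) equals $I\{t<-W_N/G'(\xi_q)\}$ with probability tending to one. Integrating over $|t|\le T$ and letting $T\to\infty$ shows that (3.5) equals $-W_N/G'(\xi_q)+o_P(1)$. ∎

**Remark 3.1.** For $d=1$, these theorems need neither the smoothness of $g$ nor the second half of Condition (5) of Cheng and Chu (1996). Their theorem, on the other hand, permits unbounded covariates.

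**Remark 3.2.** The distinction between $V(y)<\infty$ and $E[1/p(X)]<\infty$ concerns particular values, or ranges, of $y$. Suppose that (A) holds, that $G$ is continuous, and that (B) and $V(y)<\infty$ hold for all real $y$. Then each block has a $y$ with $\sigma^2(y|\cdot)\ge1/8$ on it, and so $E[1/p(X)]<\infty$.

## 4. Lower Bounds

In this section $L$ and $K$ exceed a constant depending only on $\alpha,\beta,d$. Let $\mathcal P$ be the set of laws satisfying (A) to (D). Let $\mathcal P_0$ be the subset on which $X$ is uniform and $\sigma^2(y|x)\le p(x)$ for all $x$. Define

$$r_N=\begin{cases}(N\log N)^{-\alpha/(\alpha+d)},&\beta<\alpha,\\[2pt] (\log N/N)^{\beta/(\beta+d)}(\log N)^{-2},&\beta\ge\alpha.\end{cases}$$

**Theorem 4.1.** *Let $\alpha>0$ and $\beta\ge0$, and let $\hat\psi_N$ be any sequence of estimators based on* (1.1).

(i) *For a constant $c>0$,*

$$\liminf_{N\to\infty}\ \sup_{P\in\mathcal P_0}P\{|\hat\psi_N-G(y)|\ge cr_N\}\ge1/2.$$

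(ii) *For every sequence $\eta_N\downarrow0$, there is a single law $P\in\mathcal P_0$ with*

$$\limsup_{N\to\infty}P\{|\hat\psi_N-G(y)|\ge\eta_Nr_N\}\ge1/2.$$

The proof compares two priors under which $p$ has the same law. The association between $p$ and $m$ is reversed from one prior to the other, in a way that leaves the law of the data almost unchanged.

**Lemma 4.1.** *For $a>0$ and an integer $D\ge2$, there is a finitely supported signed measure $\nu$ on $[a,aD^2]$, of total variation one, with $\int d\nu\ge1/5$ and $\int t^j\,d\nu=0$ for $1\le j\le D$.*

**Proof.** Let $\mathcal T_D$ be the Chebyshev polynomial. Transfer its $D+1$ extremal points to points $t_i$ in $[a,aD^2]$, and let $l_i$ be the corresponding Lagrange polynomials. Then $\sum_il_i(0)\pi(t_i)=\pi(0)$ for $\deg\pi\le D$. The numbers $l_i(0)$ alternate in sign, so

$$\sum_i|l_i(0)|=\mathcal T_D\Big(\frac{D^2+1}{D^2-1}\Big)=\cosh\Big(D\log\frac{D+1}{D-1}\Big)<5.$$

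Give $t_i$ the mass $l_i(0)/\sum_j|l_j(0)|$. ∎

**Proof of Theorem 4.1.** *The laws.* Take $f\equiv1$. Let $\phi\in C^\infty(\mathbb R^d)$ satisfy $0<\phi\le1$ on $(0,1)^d$ and vanish elsewhere, and put $\phi_1=\int\phi$. On the right half $\{x_1\ge1/2\}$, let $p(x)=\phi(2x_1-1,x_2,\dots,x_d)$. There $Y$ is uniform on $[y-1,y+1]$ with probability $p(x)$, and uniform on $[y+2,y+3]$ otherwise, so that $m=p/2$. On the left half, $Y$ is uniform on $[y-3,y-2]$ with probability $m(x)$, and uniform on $[y+2,y+3]$ otherwise. In both halves $\delta$ is independent of $Y$ given $X$. The variables $(X_i,\delta_i,\delta_iZ_i)$ are sufficient for this family.

Put $D=\lceil2\log N\rceil$. Choose $b$ to be a power of $1/2$, of order $(ND)^{-1/(\alpha+d)}$ if $\beta<\alpha$ and of order $(D/N)^{1/(\beta+d)}$ otherwise. Then

$$a:=\min\{b^\alpha,\ b^\beta D^{-2},\ (15Nb^dD)^{-1}\}\asymp r_N.\tag{4.1}$$

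Let $S$ be a union of $k$ cells of side $b$ in the left half, and regard $(p,m)$ as fixed outside $S$. Let $\phi_Q$ be the copy of $\phi$ on the cell $Q$. Draw a fair sign $\theta$. Independently for each $Q\subset S$, draw $t_Q$ from $|\nu|$. Set $\zeta_Q=1$ if $\nu(\{t_Q\})$ has sign $\theta$, and $\zeta_Q=0$ otherwise. On $Q$ put

$$p=t_Q\phi_Q,\qquad m=a\zeta_Q\phi_Q.\tag{4.2}$$

Then $m\le p\le1$, and $p>0$ almost everywhere on $S$. By (4.1), the bumps of $m$ and $p$ have bounded norms $\|\cdot\|_\alpha$ and $\|\cdot\|_\beta$, respectively. The same is true of their sums, since any two points involve at most two bumps.

*The two mixtures are close.* Condition on the covariates, whose law does not depend on the prior. Given $\theta$, the cells are then independent. In a cell $Q$ with $t_Q=t$, the probability that the set of respondents is $R$ equals

$$\pi_t(R)=\sum_{T\supseteq R}(-1)^{|T|-|R|}\,t^{|T|}\prod_{i\in T}\phi_Q(X_i),$$

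where $T$ ranges over sets of indices of observations in $Q$. Let $\rho_\zeta(\cdot|R)$ be the law of $(Z_i)_{i\in R}$ when $\zeta_Q=\zeta$. The probabilities of an outcome $(R,z)$ under the two signs differ by

$$\{\rho_1(z|R)-\rho_0(z|R)\}\int\pi_t(R)\,d\nu(t).$$

For $R=\emptyset$, the first factor vanishes. For $R\ne\emptyset$, Lemma 4.1 removes every term with $|T|\le D$. The conditional total variation distance in this cell is therefore at most $\sum_{|T|>D}(2aD^2)^{|T|}$. By (4.1) and $2e^2<15$, its expectation is at most

$$\sum_{j>D}\binom Nj(2aD^2b^d)^j\le\sum_{j>D}\Big(\frac{2eD}{15j}\Big)^j\le e^{-D}.$$

So the two mixtures of laws of the whole sample are within $ke^{-D}$ in total variation.

*The targets are separated.* Given $\theta$, the $\zeta_Q$ are independent Bernoulli variables with mean $(1+\theta\int d\nu)/2$. By Chebyshev's inequality, their average $\bar\zeta$ satisfies $\theta(\bar\zeta-1/2)\ge1/20$ with probability at least $1-100/k$. Moreover, $G(y)$ equals a fixed number plus $a\phi_1|S|\bar\zeta$. On this event, an estimate with error below $a\phi_1|S|/20$ identifies $\theta$. Averaging over the prior, we obtain

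$$E_{\rm prior}\,P\{|\hat\psi_N-G(y)|\ge a\phi_1|S|/20\}\ge\frac12-\frac{ke^{-D}}2-\frac{100}k.\tag{4.3}$$

Here $ke^{-D}\le b^{-d}N^{-2}\to0$. Taking $S$ to be the whole left half proves (i).

*A fixed law.* We use disjoint regions for different sample sizes, as in Antos, Györfi and Kohler (2000). Let $S_j=\{2^{-j-1}\le x_1\le2^{-j}\}$ for $j\ge1$. Choose $N_j$ increasing so fast that $S_j$ is a union of at least $j$ cells for sample size $N_j$, and that the corresponding $a$ satisfies $\eta_{N_j}r_{N_j}\le a\phi_1|S_j|/20$.

Use independent copies of the construction on all the $S_j$. Derivatives of the bumps of order smaller than the relevant Hölder exponent tend uniformly to zero as $j\to\infty$. The Hölder bounds therefore persist, and every resulting law lies in $\mathcal P_0$. Inequality (4.3) applies to $S_j$ conditionally on the parameters of the other regions. By the reverse Fatou lemma,

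$$E_{\rm prior}\limsup_jP\{|\hat\psi_{N_j}-G(y)|\ge\eta_{N_j}r_{N_j}\}\ge1/2.$$

Some law attains at least this average, which proves (ii). ∎

Let $\mathcal R_N=\inf_{\hat\psi}\sup_{\mathcal P}[E\{\hat\psi-G(y)\}^2]^{1/2}$. The Bernoulli submodel with $p\equiv1$ and constant $m$ gives $\mathcal R_N\ge cN^{-1/2}$. Combining this with Theorems 2.1, 2.2 and 4.1 gives the following answer.

**Corollary 4.1.** *Let $\alpha>0$, $\beta\ge0$ and $\gamma=\max(\alpha,\beta)$. Suppose that $d=1$ or $\beta\le\max(\alpha,1)$.*

(i) *If $\gamma\ge d$, then $\mathcal R_N\asymp N^{-1/2}$.*

(ii) *If $\beta<\alpha<d$, then $\mathcal R_N\asymp(N\log N)^{-\alpha/(\alpha+d)}$.*

(iii) *If $\alpha\le\beta<d$, then $c(\log N)^{-2}\le N^{\gamma/(\gamma+d)}\mathcal R_N\le C$ for large $N$.*

In this range the exponent depends on the larger of the two smoothness indices, whereas under overlap the root-$N$ threshold depends on their sum. When $\beta=\alpha$, the threshold rises from $d/4$ to $d$.

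**Remark 4.1.** The lower bounds also apply to a quantile. In the construction, $G$ has density $\phi_1/4$ on $[y-1,y+1]$. Throughout this interval, (B) holds and $\sigma^2(\cdot|x)\le p(x)$. For $q=\phi_1/4$ we have $\xi_q=y-4\{G(y)-q\}/\phi_1\in[y-1/2,y]$. Thus Theorem 4.1 holds with $\xi_q$ in place of $G(y)$, and the smoothness in Theorem 3.2 cannot be lowered.

**Remark 4.2.** We have not determined the logarithmic factor in Corollary 4.1(iii). We also leave open the exponent when $d\ge2$, $\alpha<d$ and $\beta>\max(\alpha,1)$. Theorem 4.1 still excludes root-$N$ estimation there if $\beta<d$.

## Appendix: Proof of Theorem 2.2

There are at most $2^{J^d}$ admissible functions $s$. By Lemma 2.1, it suffices to bound the risk with $\hat s$ replaced by each fixed admissible $s$, and then to add the bounds. All estimates are finally projected onto $[0,1]$, so $\Omega^c$ is again negligible. Put $\mu=m-s$. This function has constant sign on each cell, and $E\{(Z-s)^2|X\}=|\mu(X)|$.

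**Part (i).** Use only the first $N'$ observations, where $N'$ is an independent Poisson variable with mean $N/2$, and report zero if $N'>N$. That event is exponentially unlikely, and averaging over $N'$ removes the randomization without increasing the risk. We may therefore work with a Poisson sample. We rename its mean $N$ and keep $N$ as the divisor in (2.2). Different subcells are now independent, and respondents are independent of nonrespondents. The bounds of Section 2 on $H_N$, and on $S_N$ and $T_N$ over $\Omega$, are unchanged.

For an integer $D\ge2$, define

$$\Pi(\lambda)=\frac{2\{1-\mathcal T_D(1-\lambda/(2D))\}}{D\lambda},$$

a polynomial of degree $D-1$ with $\Pi(0)=1$. For $\lambda=4D\sin^2t$ it equals $\sin^2(Dt)/(D\sin t)^2$. For $\lambda>4D$ we have $|\mathcal T_D(1-\lambda/(2D))|\le(\lambda/D)^D\le e^\lambda$. Hence

$$|e^{-\lambda}\Pi(\lambda)|\le\min\{1,4/(D\lambda)\},\qquad\lambda>0.\tag{A.1}$$

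The Chebyshev recurrence gives $|\mathcal T_D(z)|\le4^D$ for complex $|z|\le3/2$. Thus $|\Pi|\le4^D$ on the circle $|\lambda|=D$, and Cauchy's estimate gives $|\Pi^{(j)}(0)|\le4^D$ for all $j$.

Put $u(j)=1-\Pi^{(j)}(0)$. Then $u(0)=0$, $|u|\le5^D$, and $u(j)=1$ for $j\ge D$. Also

$$Eu(n_A)=1-e^{-\lambda_A}\Pi(\lambda_A).$$

Let $U_Q=\prod_{A\subset Q}u(n_A)$, which vanishes on incomplete cells. By (A.1),

$$|EU_Q|\le C,\qquad |1-EU_Q|\le C\sum_{A\subset Q}\min\{1,(D\lambda_A)^{-1}\}.\tag{A.2}$$

On a complete cell, let $\hat m_1$ be the fit of Lemma 2.2 computed from only the first respondent in each subcell. Elsewhere put $\hat m_1=s$. We add to $\widetilde G(y)$ the correction

$$N^{-1}\sum_Q(U_Q-\chi_Q)\sum_{X_i\in Q}(1-\delta_i)(\hat m_1-s)(X_i).$$

This replaces $B_N$ by the sum of the independent variables

$$\Gamma_Q=N^{-1}\sum_{X_i\in Q}(1-\delta_i)\big\{(U_Q-\chi_Q)(\hat m_1-s)(X_i)-(1-\chi_Q)\mu(X_i)\big\}.$$

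Given positive counts $(n_A)$, the law of $\hat m_1$ does not depend on their values. By (2.3), its mean $m_1$ satisfies $|m_1-m|\le Cb^\alpha$. Therefore

$$E\Gamma_Q=\int_Q(f-g)\big\{(m_1-m)E(U_Q-\chi_Q)-\mu\,(1-EU_Q)\big\}.$$

It follows from (2.1), (2.4) and (A.2) that

$$\sum_Q|E\Gamma_Q|\le C\{b^\alpha+(NDb^d)^{-1}\}.$$

Next, $\Gamma_Q=0$ unless some $n_A<D$, and $P(n_A<D)\le2D/(1+\lambda_A)$. Given the counts, $\sup_Q|\hat m_1-s|^2$ has mean at most $C\sigma_Q^2$, by (2.1) and (2.3). The number of nonrespondents in $Q$ has second moment at most $C(Nb^d)^2$ when $Nb^d\ge1$. By (2.5),

$$\sum_Q\operatorname{Var}\Gamma_Q\le CD\,25^{MD}\sum_A\frac{b^{2d}\sigma_Q^2}{1+\lambda_A}\le CD\,25^{MD}b^d\tau.$$

Take $b\asymp(ND)^{-1/(\alpha+d)}$ and $D=\max(2,\lfloor c_0\log N\rfloor)$. Then $Nb^d$ exceeds a positive power of $N$ for large $N$, and $b^d\tau\le C/N$. The mean squared error is at most

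$$C\{(ND)^{-2\alpha/(\alpha+d)}+D\,25^{MD}/N\}.$$

Since $\alpha<d$, the first term dominates when $c_0=c_0(\alpha,d)$ is small enough. ∎

**Part (ii).** We return to the fixed sample size. Cells and subcells now coincide. Put $\kappa=b^\beta\asymp(Nb^d)^{-1}$, and let

$$p_Q=E[p(X)|X\in Q],\qquad \mu_Q=E[\mu(X)|X\in Q],\qquad \mu_Q'=E[\mu(X)|X\in Q,\delta=1].$$

Then $p_Q\asymp\kappa\lambda_Q$, and $|p-p_Q|\le C\kappa$ on $Q$. Since $|\mu|\le4pv$ and $\mu$ has constant sign on $Q$,

$$|\mu_Q|\le C\kappa v_Q(1+\lambda_Q),\qquad |\mu_Q'-\mu_Q|=\frac{|E[\mu\,(p-p_Q)|X\in Q]|}{p_Q}\le\frac{C|\mu_Q|}{\lambda_Q}.\tag{A.3}$$

Write $s_Q$ for the value of $s$ on $Q$. The error $\widetilde G(y)-G(y)$ equals

$$\Big\{\sum_Q\frac{N_Q}N(s_Q+\mu_Q)-G(y)\Big\}+\sum_Q\frac{N_Q}N\chi_Q(\bar Z_Q-s_Q-\mu_Q')+\sum_Q\frac{N_Q}N\{\chi_Q(\mu_Q'-\mu_Q)-(1-\chi_Q)\mu_Q\}.$$

The first term is a centered average of bounded independent variables, and has mean square at most $1/N$.

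Given all the counts, the summands of the second term are independent and centered, and $\operatorname{Var}\bar Z_Q\le|\mu_Q'|/n_Q$. We have $E(\chi_Q/n_Q)\le C\lambda_Q/(1+\lambda_Q)^2$, while (A.3) gives $|\mu_Q'|\le C\kappa v_Q(1+\lambda_Q)^2/\lambda_Q$. The mean square of this term on $\Omega$ is therefore at most $C\kappa b^{2d}\sum_Qv_Q\le C/N$.

On $\Omega$, the third term is bounded by a constant multiple of

$$\sum_Qb^d\chi_Q|\mu_Q'-\mu_Q|+\sum_Qb^d(1-\chi_Q)|\mu_Q|.$$

Since $E\chi_Q\le\min(1,\lambda_Q)$ and $E(1-\chi_Q)\le e^{-\lambda_Q}$, (A.3) shows that each sum has mean at most $C\kappa$. In each sum the indicators are pairwise negatively correlated, and the coefficients are at most $b^d$. As in (2.12), the mean square is at most $C(\kappa^2+b^d\kappa)\le CN^{-2\beta/(\beta+d)}$. ∎

## References

Antos, A., Györfi, L. and Kohler, M. (2000). Lower bounds on the rate of convergence of nonparametric regression estimates. J. Statist. Plann. Inference **83**, 91-100.

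Cheng, P. E. and Chu, C. K. (1996). Kernel estimation of distribution functions and quantiles with missing data. Statist. Sinica **6**, 63-78.

Chernozhukov, V., Fernández-Val, I. and Galichon, A. (2010). Quantile and probability curves without crossing. Econometrica **78**, 1093-1125.

Dorn, J. (2025). How much weak overlap can doubly robust t-statistics handle? Preprint.

Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. Econometrica **66**, 315-331.

Han, F. and Ding, P. (2026). Imputation is all you need: double robustness, semiparametric efficiency, and automatic covariate balance for estimating the average treatment effect. arXiv:2609.38692.

Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. Ann. Statist. **49**, 3206-3227.

Khan, S. and Tamer, E. (2010). Irregular identification, support conditions, and inverse weight estimation. Econometrica **78**, 2021-2042.

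Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. Probab. Theory Related Fields **113**, 221-253.

Liu, L., Mukherjee, R., Newey, W. K. and Robins, J. M. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.

Mou, W., Ding, P., Wainwright, M. J. and Bartlett, P. L. (2023). Kernel-based off-policy estimation without overlap: instance optimality beyond semiparametric efficiency. arXiv:2301.06240.

Robins, J. M., Li, L., Mukherjee, R., Tchetgen Tchetgen, E. and van der Vaart, A. (2017). Minimax estimation of a functional on a structured high-dimensional model. Ann. Statist. **45**, 1951-1987.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. Electron. J. Statist. **3**, 1305-1321.

Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. Ann. Statist. **47**, 857-883.

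Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.
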